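# Sample and Deployment Complexity of Variance-Reduced Policy Gradient

Claude

*Autonomous unpublished manuscript*

### Optimal Horizon Dependence and Lower Bounds in Markov Decision Processes

**Abstract.** The DEF-PG algorithm of Paczolay et al. (2026) finds an $\epsilon$-stationary policy with $O(H^5\epsilon^{-3})$ trajectories, where $H=1/(1-\gamma)$. It collects them in at least order $\epsilon^{-2}$ successive deployments. We propose ANC-PG (Anchored Policy Gradient), which needs $O(H^{9/2}\epsilon^{-3})$ trajectories, $O(H^{11/2}\epsilon^{-3})$ transitions and only $O(H^{3/2}\epsilon^{-1})$ deployments. The bounds are dimension-free and hold under weaker assumptions, which cover Gaussian policies. We prove that all three are minimax optimal up to logarithmic factors, the last among learners with polynomially many samples. The lower bounds hold in ordinary MDPs with bounded, parameter-independent rewards and bounded, Lipschitz scores, even if the learner has a generative model.

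## 1 Introduction

Policy gradient (PG) methods alternate between running a policy and updating its parameters. Their cost therefore has two parts: the amount of data, and the number of times a new policy must be *deployed* to collect it. The second part matters whenever a policy has to be validated or shipped before it runs (Matsushima et al., 2021).

Since the performance function $J$ is nonconvex, the usual target is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP), that is, an output with
$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\epsilon .$$

Vanilla PG reaches this target with $O(\epsilon^{-4})$ trajectories (Yuan et al., 2022). Variance reduction lowers the count to $O(\epsilon^{-3})$ when importance weights have uniformly bounded variance (Xu et al., 2020; Gargiani et al., 2022). Paczolay et al. (2026) removed that requirement for policies with bounded, mean-square-continuous scores. They also proved an $\Omega(\epsilon^{-3})$ lower bound in a black-box model with hidden states and actions and parameter-dependent rewards. They left open a lower bound for ordinary MDPs satisfying their assumptions, as well as the optimal dependence on the effective horizon $H$. All these methods collect new data at every iteration. This leads to the following question:

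*How many trajectories, transitions and deployments does an $\epsilon$-FOSP require in an ordinary MDP, and can one algorithm be optimal for all three?*

We answer it up to logarithmic factors. ANC-PG deploys an *anchor* policy and then runs a variance-reduced method offline, inside a ball of radius of order $H^{-1/2}$ around the anchor. In this ball, ordinary importance weights and their gradients are martingales with controlled second moments. This saves a factor $\sqrt H$ in trajectories over DEF-PG and reduces the deployments from order $\epsilon^{-2}$ to order $\epsilon^{-1}$ (Theorem 4).

We then prove matching lower bounds for samples (Theorem 7) and deployments (Theorem 8). The learner sees states and actions, knows the policy class and the rewards, and may use any behavior policy. Its output may be any point of $\mathbb R^d$. Because $J$ is bounded, the construction must hide minima and saddle points as well as maxima.

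## 2 Preliminaries

**Notation.** Norms are Euclidean, $x_+=\max\{x,0\}$, and $\partial_v$ is the derivative along a vector $v$. The symbols $O$, $\Omega$ and $\asymp$ hide numerical constants unless stated otherwise.

**Policy optimization.** Consider an MDP $(\mathcal S,\mathcal A,P,R,\mu_0,\gamma)$ and let $H=1/(1-\gamma)$. Policies have positive densities $\pi_\theta(a\mid s)$, differentiable in $\theta\in\mathbb R^d$. Like Paczolay et al., we adopt the usual conditions for exchanging derivatives with integrals and discounted sums. With $R_{h+1}=R(S_h,A_h)$, the performance is
$$J(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{h\ge0}\gamma^hR_{h+1}\Big].$$
We write $\Delta>0$ for a known upper bound on $\sup J-J(\theta_0)$.

Our algorithm uses geometrically stopped trajectories. Their length $H_\gamma$ is independent of everything else and satisfies $\mathbb P(H_\gamma\ge k)=\gamma^{k-1}$ for $k\ge1$. Each costs $H$ transitions in expectation.

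**Off-policy policy gradient.** Given an anchor $\bar\theta$, define
$$w_\theta(s,a)=\frac{\pi_\theta(a\mid s)}{\pi_{\bar\theta}(a\mid s)},\qquad W_k(\theta)=\prod_{h=0}^{k-1}w_\theta(S_h,A_h).$$
For a stopped trajectory $\tau$ of $\pi_{\bar\theta}$, we use the estimator
$$g_{\bar\theta}(\theta,\tau)=\sum_{k=1}^{H_\gamma}R_k\nabla W_k(\theta).\tag{1}$$
This is the gradient of the per-decision importance sampling estimate of $J(\theta)$ (Precup et al., 2000; Huang and Jiang, 2020). At $\theta=\bar\theta$ it equals GPOMDP (Baxter and Bartlett, 2001).

**Interaction model.** The following definitions are deliberately generous to the learner.

**Definition 1 (Learner).** A learner is a randomized adaptive procedure that knows everything except $P$. It may make two kinds of request:

- a *trajectory* of any length from $\mu_0$, under any history-dependent behavior policy;
- a *generative call*, which returns a draw from $P(\cdot\mid s,a)$ for a chosen pair $(s,a)$.

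It observes all states, actions and rewards, and finally outputs some $\theta_{\rm OUT}\in\mathbb R^d$.

**Definition 2 (Deployment).** A deployment is a batch of requests, all specified before any of their results is seen. A behavior policy may react only to its own trajectory.

## 3 Algorithm

ANC-PG uses the recursive estimator of SARAH and SPIDER, with the normalized steps of the latter (Nguyen et al., 2017; Fang et al., 2018). This recursion needs samples that have not been used before, but they need not have been collected recently. As long as the iterates stay near the anchor, all their mini-batches can be drawn in advance.

> **Algorithm 1: ANC-PG**
>
> **Input:** $\theta_0$, radius $\rho$, refresh period $Q$, deployment period $M$ (a multiple of $Q$), number of iterations $T$.
>
> Set $\eta=\rho/M$. Set $B_t=2Q^2$ if $Q$ divides $t$, and $B_t=2Q$ otherwise.
>
> **For** $t=0,\dots,T-1$:
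>
> 1. If $M$ divides $t$, set $\bar\theta\leftarrow\theta_t$ and deploy $\pi_{\bar\theta}$. Collect independent batches $\mathcal D_j$ of $B_j$ stopped trajectories, for all $t\le j<\min\{t+M,T\}$.
> 2. If $Q$ divides $t$, set $v_t=B_t^{-1}\sum_{\tau\in\mathcal D_t}g_{\bar\theta}(\theta_t,\tau)$. Otherwise set
> $$v_t=v_{t-1}+B_t^{-1}\sum_{\tau\in\mathcal D_t}\big[g_{\bar\theta}(\theta_t,\tau)-g_{\bar\theta}(\theta_{t-1},\tau)\big].$$
> 3. Set $\theta_{t+1}=\theta_t+\eta v_t/\|v_t\|$, with $0/0=0$.
>
> **Output:** a uniformly chosen element of $\theta_0,\dots,\theta_{T-1}$.

Each deployment runs a single policy from the class. Normalization keeps every iterate within distance $\rho$ of its anchor.

## 4 Sample Complexity Upper Bounds

The analysis of DEF-PG assumes that $J$ is smooth, together with the following two conditions.

**Assumption 1 (Bounded rewards).** $|R(s,a)|\le R_{\max}$ for all $s,a$.

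**Assumption 2 (Paczolay et al., 2026).** For all $s,a,\theta,\theta'$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le C_1$ and
$$\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)-\nabla\log\pi_{\theta'}(a\mid s)\|^2\le L_S^2\|\theta-\theta'\|^2 .$$

We do not assume smoothness, and we replace Assumption 2 by a local moment condition.

**Assumption 3 (Local regularity).** There are $C,L_\pi>0$ such that, for every state $s$, every anchor $\bar\theta$ and all $\theta,\theta'$ within distance $1/C$ of $\bar\theta$,
$$\mathbb E\|\nabla w_\theta(s,a)\|^2\le C^2,\qquad \mathbb E\|\nabla w_\theta(s,a)-\nabla w_{\theta'}(s,a)\|^2\le L_\pi^2\|\theta-\theta'\|^2,$$
where $a\sim\pi_{\bar\theta}(\cdot\mid s)$.

**Proposition 1.** *Assumption 2 implies Assumption 3 with $C=2C_1$ and $L_\pi=2(C_1^2+L_S)$.*

**Remark 1.** Assumption 3 is strictly weaker. It holds for Gaussian policies with fixed covariance whose mean is linear in $\theta$ with bounded features. It also holds for the class $\mathcal N(0,e^{2\theta})$, which Paczolay et al. use to exhibit importance weights of infinite variance. In both cases the scores are unbounded, but the first two derivatives of $w_\theta$ are uniformly bounded in $L^2(\pi_{\bar\theta})$ for $\|\theta-\bar\theta\|\le1/4$.

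Set
$$\rho=\frac1{2C\sqrt H},\qquad \nu=12R_{\max}CH^{3/2},\qquad L_{\rm pair}=R_{\max}\big(56C^2H^2+20L_\pi H^{3/2}\big).$$

**Lemma 2 (Anchored coupling).** *Under Assumptions 1 and 3, let $\theta,\theta'$ lie within distance $\rho$ of $\bar\theta$, and let $\tau$ be a stopped trajectory of $\pi_{\bar\theta}$. Then $\mathbb E\,g_{\bar\theta}(\theta,\tau)=\nabla J(\theta)$, and*
$$\mathbb E\|g_{\bar\theta}(\theta,\tau)\|^2\le\nu^2,\qquad \mathbb E\|g_{\bar\theta}(\theta,\tau)-g_{\bar\theta}(\theta',\tau)\|^2\le L_{\rm pair}^2\|\theta-\theta'\|^2 .$$
*In particular, $\|\nabla J\|\le\nu$ everywhere and $J$ is $L_{\rm pair}$-smooth.*

By the last claim, only accuracies $\epsilon\le\nu$ are of interest.

**Lemma 3 (Convergence).** *Under Assumptions 1 and 3, let $0<\epsilon\le\nu$ and*
$$Q=\lceil4\nu/\epsilon\rceil,\qquad M=Q\lceil L_{\rm pair}\rho/\nu\rceil,\qquad T=\lceil4\Delta/(\eta\epsilon)\rceil .$$
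*Then Algorithm 1 returns an $\epsilon$-FOSP. It uses $\lceil4\Delta/(\rho\epsilon)\rceil$ deployments and at most $150\nu^2/\epsilon^2+800\Delta L_{\rm pair}\nu/\epsilon^3$ trajectories.*

Proposition 1 and the two lemmas are proved in Appendix A.

**Theorem 4 (Complexity of ANC-PG).** *Under Assumptions 1 and 3, ANC-PG finds an $\epsilon$-FOSP with $\lceil8\Delta C\sqrt H/\epsilon\rceil$ deployments and*
$$N_{\rm TOT}=O\left(\frac{R_{\max}^2C^2H^3}{\epsilon^2}+\frac{\Delta R_{\max}^2CH^3\,(C^2\sqrt H+L_\pi)}{\epsilon^3}\right)$$
*trajectories. The expected number of transitions is $HN_{\rm TOT}$. Under Assumptions 1 and 2, the same bounds hold up to numerical constants with $(C_1,L_S)$ in place of $(C,L_\pi)$.*

*Proof.* Substitute the values of $\rho$, $\nu$ and $L_{\rm pair}$ in Lemma 3. The last claim follows from Proposition 1. ∎

The leading term in the guarantee of DEF-PG is of order $\Delta R_{\max}^2C_1H^{7/2}(C_1^2\sqrt H+L_S)\epsilon^{-3}$, which is $\sqrt H$ times ours. DEF-PG also deploys at every iteration. For any batch size, its prescribed iteration count is $\Omega(\Delta R_{\max}C_1^2H^{5/2}\epsilon^{-2})$. Table 1 collects these rates.

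**Table 1.** Rates for fixed $R_{\max},C_1,L_S$ and $\Delta\asymp R_{\max}H$. Logarithms are omitted in the last row.

| | Trajectories | Transitions | Deployments |
|---|---|---|---|
| DEF-PG | $H^5\epsilon^{-3}$ | $H^6\epsilon^{-3}$ | at least $H^{7/2}\epsilon^{-2}$ |
| ANC-PG (Theorem 4) | $H^{9/2}\epsilon^{-3}$ | $H^{11/2}\epsilon^{-3}$ | $H^{3/2}\epsilon^{-1}$ |
| Lower bounds (Theorems 7, 8) | $H^{9/2}\epsilon^{-3}$ | $H^{11/2}\epsilon^{-3}$ | $H^{3/2}\epsilon^{-1}$ |

## 5 Sample Complexity Lower Bounds

We first build a bounded function whose stationary points are hard to find from noisy values. We then realize a smoothed version of it as the performance of an MDP. Proofs are in Appendix B.

**Hard functions.** The function hides $n$ keys, which must be found in order. Knowing the first $i$ keys gives access to a signal of constant size about the next one.

**Proposition 5 (Chain of keys).** *There is a numerical constant $c_0\ge1$ with the following property. Let $m,n\ge1$ be integers and $d=8m+1$. There are independent random keys $Y_1,\dots,Y_n$, sets $\mathcal U_i\subset\mathbb R^d$ determined by $Y_i$, and functions $f_0,\dots,f_n$ on $\mathbb R^d$ with $f_i$ determined by $Y_1,\dots,Y_i$, such that, writing $f=f_n$:*

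1. *$\mathbb P(z\in\mathcal U_i)\le2^{-m}$ for every fixed $z$.*
2. *Each $f_i$ is $c_0dn$-Lipschitz and satisfies $|f_i|\le c_0dn$.*
3. *$|f-f_i|\le352$ outside $\bigcup_{j>i}\mathcal U_j$. For $i\ge1$, $f=f_i$ outside $\bigcup_{j\ge i}\mathcal U_j$.*
4. *For each $z\notin\mathcal U_n$ there is a unit vector $v$ with $\partial_vf\ge1/28$ almost everywhere on the ball of radius $1/100$ around $z$.*

**MDP realization.** Fix $\gamma\in[1/2,1)$ and $\kappa>0$. On $\mathcal A=\mathbb R^d$, take the state-independent location family
$$\pi_\theta(a\mid s)\propto\exp\Big(-\sqrt{1+\kappa^2\|a-\theta\|^2}\Big).\tag{2}$$
Its scores are bounded by $\kappa$ and are $\kappa^2$-Lipschitz in $\theta$. Hence Assumption 2 holds with $C_1=\kappa$ and $L_S=\kappa^2$.

Let $h_0=\lceil H\rceil$ and $\lambda=1800d/(\kappa\sqrt H)$. For a measurable $\mu:\mathbb R^d\to[-1/2,1/2]$, define the MDP $\mathcal M_\mu$ as follows.

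- The states are the pairs $(h,y)\in\{0,\dots,h_0\}\times\mathbb R^d$ and two absorbing states $s_\pm$. The initial state is $(0,0)$.
- For $h<h_0$, action $a$ leads from $(h,y)$ to $(h+1,\,y+a/(h_0\lambda))$.
- From $(h_0,y)$, under any action, the process stays with probability $\gamma$ and moves to $s_\pm$ with probability $(1-\gamma)(1\pm\mu(y))/2$.
- The reward is $\pm R_{\max}$ in $s_\pm$ and zero elsewhere.

Averaging $h_0$ actions makes the environment sensitive to parameter changes of order $H^{-1/2}$. The slow exit makes each bit of feedback cost about $H$ transitions.

A *probe* at $z\in\mathbb R^d$ returns an independent sign with mean $\mu(z)$.

**Proposition 6 (Realization).** *In $\mathcal M_\mu$ with the class (2),*
$$J(\theta)=V_0\,\mathbb E\,\mu(\theta/\lambda+Z),\qquad R_{\max}H/24\le V_0\le R_{\max}H/2 .$$
*Here $V_0$ and the law of $Z$ depend on neither $\theta$ nor $\mu$. The vector $Z$ has a density and satisfies $\mathbb P(\|Z\|>1/100)\le4^{-d}$.*

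*Any learner can be simulated exactly from probes. Each request uses at most one probe, and a generative call uses one with conditional probability at most $1/H$. Each deployment becomes one non-adaptive round of probes.*

**Sample and deployment complexity.** Let $\gamma\in[1/2,1)$, $R_{\max},\kappa,\epsilon>0$ and $0<\Delta\le R_{\max}H$. Define
$$K_\star=\frac{\Delta\kappa\sqrt H}{\epsilon},\qquad N_\star=\frac{R_{\max}^2\kappa^2H^3}{\epsilon^2}.$$
A *hard family* is a distribution over MDPs $\mathcal M_\mu$ with the class (2), each satisfying $\sup J-\inf J\le\Delta$. Below, $c,c'>0$ are numerical constants, and expectations include the draw of the MDP.

**Theorem 7 (Sample lower bound).** *Let $\ell=\log(2+N_\star)$ and suppose $K_\star\ge c'\ell^2$. There is a hard family in dimension $d=O(\ell)$ on which every learner with*
$$\mathbb E[\#\text{trajectories}]+\frac{\mathbb E[\#\text{generative calls}]}{H}\le\frac{cK_\star N_\star}{\ell^3}=\frac{c\,\Delta R_{\max}^2\kappa^3H^{7/2}}{\epsilon^3\ell^3}$$
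*has $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\ge2\epsilon$.*

A trajectory can be generated with one generative call per transition, so the theorem also bounds the number of transitions.

**Theorem 8 (Deployment lower bound).** *Let $N\ge1$ and $\ell=\log(2+N_\star+N)$, and suppose $K_\star\ge c'\ell^2$. There is a hard family in dimension $d=O(\ell)$ on which every learner making at most $N$ requests in at most $cK_\star/\ell^2$ deployments has $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\ge2\epsilon$.*

Combining these theorems with Theorem 4 gives the minimax rates.

**Corollary 9.** *Consider the problems satisfying Assumptions 1 and 2 with initial gap at most $\Delta$, where $C_1^2\le L_S\le C_1^2\sqrt H$. Put $\kappa=C_1$. In the parameter range of Theorems 7 and 8, and up to logarithmic factors, the minimax cost of an $\epsilon$-FOSP is:*

- *$K_\star N_\star$ trajectories;*
- *$HK_\star N_\star$ transitions, with or without a generative model;*
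- *$K_\star$ deployments, among learners with a number of requests polynomial in $N_\star$ and $H$.*

*ANC-PG attains the three rates simultaneously.*

For arbitrary fixed $C_1$ and $L_S$, the choice $\kappa=\min\{C_1,\sqrt{L_S}\}$ shows that the dependence on $\epsilon$, $H$, $\Delta$ and $R_{\max}$ is still optimal up to logarithms.

## 6 Related Works

**Local convergence of first-order algorithms.** Variance-reduced PG began with Papini et al. (2018). The closest upper bound to ours is that of Paczolay et al. (2026), whose coupling lemma bounds the gradient estimator pathwise. Replacing that step by martingale estimates is the source of our factor $\sqrt H$. Controlling importance weights by limiting parameter movement is an idea of Zhang et al. (2021), who applied it to softmax policies. Montenegro et al. (2025) obtain faster rates in $\epsilon$ by reusing trajectories, under a uniform bound on chi-square divergences that the class (2) does not satisfy.

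**Deployments and adaptivity.** Optimizing an importance-weighted objective between rounds of data collection is the design of TRPO (Schulman et al., 2015) and POIS (Metelli et al., 2018). Our contribution to this scheme is a dimension-free guarantee with matching lower bounds. Huang et al. (2022) study the deployment complexity of finding near-optimal policies in linear MDPs. For general smooth functions in high dimension, $\Omega(\epsilon^{-2})$ rounds of polynomially many gradient queries are necessary (Zhou et al., 2025). Theorem 4 avoids this barrier because a stored trajectory can be evaluated at parameters chosen later.

**Lower bounds for local convergence.** Chain constructions for stationary points are due to Carmon et al. (2020) and Arjevani et al. (2023). The black-box bounds of Paczolay et al. are reductions to the latter. Hidden paths in low dimension go back to Vavasis (1993), and Ou et al. (2026) use rooms with hidden exits against exact queries. From Hollender and Zampetakis (2025) we take the idea of tiling space and hiding both maxima and minima, which they carry out in the plane. The slow-exit state follows Azar et al. (2013), and the round-by-round argument follows Nemirovski (1994).

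**Global convergence.** Under Assumption 2 and weak gradient domination, Cesani et al. (2026) prove trajectory bounds $\widetilde O(H^4\varepsilon^{-2})$ and $\Omega(H^2\varepsilon^{-2})$ for a performance gap $\varepsilon$. They also observe that Assumption 2 and bounded rewards imply smoothness. Their criterion differs from the one studied here.

## 7 Conclusion

Up to logarithmic factors, we determined how many trajectories, transitions and deployments are needed to find a stationary policy, as functions of the accuracy and the horizon. One first-order algorithm with ordinary importance weights attains all three rates.

Some gaps remain. The lower bounds lose a factor $\ell^3$ for samples and $\ell^2$ for deployments, and they use continuous states and actions. We also have not shown that the dependence on $C_1$ and $L_S$ is optimal outside the range $C_1^2\le L_S\le C_1^2\sqrt H$.

## Appendix A Proofs of Upper Bounds

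### A.1 Proof of Proposition 1

Write $\sigma_\theta=\nabla\log\pi_\theta(a\mid s)$ and $\delta=\|\theta-\theta'\|$. Within distance $1/(2C_1)$ of the anchor, $w_\theta\le e^{1/2}<2$. Hence $\|\nabla w_\theta\|=w_\theta\|\sigma_\theta\|\le2C_1$, and so $|w_\theta-w_{\theta'}|\le2C_1\delta$. Next,
$$\nabla w_\theta-\nabla w_{\theta'}=w_\theta(\sigma_\theta-\sigma_{\theta'})+(w_\theta-w_{\theta'})\sigma_{\theta'}.$$
Under $\pi_{\bar\theta}$, the first term has second moment at most $2\,\mathbb E_{\pi_\theta}\|\sigma_\theta-\sigma_{\theta'}\|^2\le2L_S^2\delta^2$. The second term has norm at most $2C_1^2\delta$. Minkowski's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Run $\pi_{\bar\theta}$ forever and draw $H_\gamma$ independently. A change of measure gives $\mathbb E[R_kW_k(\theta)]=\mathbb E_{\pi_\theta}[R_k]$. Thus $J(\theta)=\mathbb E\sum_{k\le H_\gamma}R_kW_k(\theta)$, and differentiating proves unbiasedness.

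Let $\delta=\|\theta-\theta'\|$, $W_k=W_k(\theta)$ and $G_k=\nabla W_k(\theta)$. At step $k$, put $u=w_\theta(S_k,A_k)-1$ and $\psi=\nabla w_\theta(S_k,A_k)$. Primes denote the same quantities at $\theta'$.

Given the history up to $S_k$, the variables $u,u',\psi,\psi'$ have mean zero. Integrating the first bound of Assumption 3 along segments gives the conditional bounds
$$\mathbb Eu^2,\ \mathbb Eu'^2\le C^2\rho^2=\frac1{4H},\qquad \mathbb E(u-u')^2\le C^2\delta^2 .$$
With $\widetilde W_k=W_k-W_k'$ and $\widetilde G_k=G_k-G_k'$, the product rule gives
$$\begin{aligned}
W_{k+1}-W_k&=W_ku,\\
G_{k+1}-G_k&=G_ku+W_k\psi,\\
\widetilde W_{k+1}-\widetilde W_k&=\widetilde W_ku+W_k'(u-u'),\\
\widetilde G_{k+1}-\widetilde G_k&=\widetilde G_ku+G_k'(u-u')+\widetilde W_k\psi+W_k'(\psi-\psi').
\end{aligned}$$
All four right-hand sides are martingale differences, so their second moments add to those of the current values.

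Let $\beta=1+1/(2H)$. The first line gives $\mathbb EW_k^2\le\beta^k$. The second gives $\mathbb E\|G_{k+1}\|^2\le\beta\,\mathbb E\|G_k\|^2+2C^2\beta^k$. The third gives the same recursion for $\mathbb E\widetilde W_k^2$, with $C^2\delta^2$ in place of $C^2$. Since $G_0=0$ and $\widetilde W_0=0$,
$$\mathbb E\|G_k\|^2\le2C^2k\beta^{k-1},\qquad \mathbb E\widetilde W_k^2\le2C^2\delta^2k\beta^{k-1}.$$
The bounds on $W_k$ and $G_k$ also hold for $W_k'$ and $G_k'$.

In the fourth line, use $\|a_1+a_2+a_3+a_4\|^2\le2\|a_1\|^2+6\sum_{j=2}^4\|a_j\|^2$ to get
$$\mathbb E\|\widetilde G_{k+1}\|^2\le\beta\,\mathbb E\|\widetilde G_k\|^2+(24C^4k+6L_\pi^2)\delta^2\beta^k .$$
Therefore $\mathbb E\|\widetilde G_k\|^2\le(12C^4k^2+6L_\pi^2k)\delta^2\beta^{k-1}$.

Let $q=\sqrt{\gamma\beta}$. Since $\gamma\beta\le1-1/(2H)$, we have $q\le1-1/(4H)$. Thus $\sum_{k\ge1}kq^{k-1}\le16H^2$, and Cauchy–Schwarz gives $\sum_{k\ge1}\sqrt k\,q^{k-1}\le8H^{3/2}$. Applying Minkowski's inequality to (1) and using the independence of $H_\gamma$,
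$$\|g_{\bar\theta}(\theta,\cdot)\|_{L^2}\le R_{\max}\sum_{k\ge1}\gamma^{(k-1)/2}\|G_k\|_{L^2}\le8\sqrt2\,R_{\max}CH^{3/2}\le\nu .$$
In the same way,
$$\|g_{\bar\theta}(\theta,\cdot)-g_{\bar\theta}(\theta',\cdot)\|_{L^2}\le R_{\max}\big(16\sqrt{12}\,C^2H^2+8\sqrt6\,L_\pi H^{3/2}\big)\delta\le L_{\rm pair}\delta .$$
By Jensen's inequality, $\nabla J$ is bounded by $\nu$ and is $L_{\rm pair}$-Lipschitz on every ball of radius $\rho$, hence on $\mathbb R^d$. ∎

### A.3 Proof of Lemma 3

The parameters satisfy $L_{\rm pair}\eta\le\nu/Q\le\epsilon/4$. Let $e_t=v_t-\nabla J(\theta_t)$.

The batches $\mathcal D_0,\dots,\mathcal D_{t-1}$ determine $\theta_t$ and the current anchor. Given these batches, $\mathcal D_t$ consists of independent trajectories of that anchor. If $Q$ does not divide $t$, iterations $t-1$ and $t$ share their anchor, and both iterates are within distance $\rho$ of it. Lemma 2 therefore gives
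$$\mathbb E\|e_t\|^2\le\frac{\nu^2}{2Q^2}\ \text{ if }Q\mid t,\qquad \mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac{L_{\rm pair}^2\eta^2}{2Q}\ \text{ otherwise}.$$
Consequently $\mathbb E\|e_t\|^2\le\nu^2/Q^2\le\epsilon^2/16$ for all $t$.

We have $\langle\nabla J(\theta_t),v_t/\|v_t\|\rangle\ge\|\nabla J(\theta_t)\|-2\|e_t\|$, also when $v_t=0$. By smoothness,
$$J(\theta_{t+1})-J(\theta_t)\ge\eta\big(\|\nabla J(\theta_t)\|-2\|e_t\|-\epsilon/8\big).$$
Summing over $t$ yields $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\Delta/(\eta T)+\epsilon/2+\epsilon/8\le\epsilon$.

The number of deployments is $\lceil T/M\rceil=\lceil4\Delta/(\rho\epsilon)\rceil$.

Since $L_{\rm pair}\rho\ge\nu$ and $Q\le5\nu/\epsilon$, we have $1/\eta\le2QL_{\rm pair}/\nu\le10L_{\rm pair}/\epsilon$. Hence $T\le1+40\Delta L_{\rm pair}/\epsilon^2$. The number of trajectories is at most
$$2Q^2\lceil T/Q\rceil+2QT\le2Q^2+4QT\le\frac{150\nu^2}{\epsilon^2}+\frac{800\Delta L_{\rm pair}\nu}{\epsilon^3}.\qquad∎$$

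## Appendix B Proofs of the Lower Bounds

### B.1 Hiding one maximum

Write $u=(t,x^0,x^1,x^2,x^3)\in\mathbb R\times(\mathbb R^m)^4$. We call $t$ the clock and the $x^k$ the registers. Let $Y_1,\dots,Y_n$ be independent and uniform on the ball of radius $4$ in $\mathbb R^m$. Put
$$t_i=24000\,i,\qquad r_i(u)=\|x^{i\bmod4}-Y_i\|,\qquad \chi(s)=\min\{1,(2-|s|)_+\}.$$
Define gates $\Gamma_i$, a penalty $D$, a height $\Lambda$ and a ridge $\phi$ by
$$\begin{aligned}
\Gamma_i(u)&=\min\{t-t_i,\ \ r_i(u)-1-(t-t_{i+2})_+/2000\},\\
D(u)&=\max\{0,\ -1-t,\ t-t_{n+1},\ \|x^0\|-5,\dots,\|x^3\|-5,\ \Gamma_1(u),\dots,\Gamma_n(u)\},\\
\Lambda(u)&=10^8+400t-32\textstyle\sum_{i=1}^n\chi(t-t_i)r_i(u),\\
\phi(u)&=\Lambda(u)\,(1-D(u))_+ .
\end{aligned}$$
The ridge rises with the clock. It continues beyond $t_i+1$ only where the appropriate register is close to $Y_i$, and the sum in $\Lambda$ pulls that register toward $Y_i$. For $0\le i\le n$, let $D_i,\Lambda_i,\phi_i$ be the same objects with $n$ replaced by $i$.

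The function $D$ is $2$-Lipschitz and vanishes on the unit ball. On $\{D\le2\}$ we have $t\ge-3$, $\|x^k\|\le7$ and $r_i\le11$. Therefore, on this set (almost everywhere for the derivatives),
$$\Lambda\ge9\cdot10^7,\quad \|\nabla\Lambda\|\le800,\quad \partial_t\Lambda\ge48,\quad \Gamma_i<0\ \text{ unless }\ t_i\le t\le t_{i+3}.\tag{3}$$
In particular, each $\phi_i$ is nonnegative. Its supremum, its Lipschitz constant and the radius of its support around the origin are at most $c_1n$, for a numerical constant $c_1\ge1$.

**Lemma 10.** *If $r_j(u)\ge2$ for all $j>i$, then $|\phi(u)-\phi_i(u)|\le352$. If moreover $i\ge1$ and $r_i(u)\ge2$, then $\phi(u)=\phi_i(u)$.*

*Proof.* We may assume $i<n$. Whenever $r_j\ge2$, we have $\Gamma_j=t-t_j$ for $t\le t_j+1$, and $\Gamma_j\ge1$ for $t_j+1\le t\le t_{j+2}$.

Suppose $t\ge t_{i+1}+1$. Then $D_i\ge1$. Also $D\ge1$, because of a gate $j>i$ or of the entry $t-t_{n+1}$. Both ridges vanish.

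Suppose $t<t_{i+1}+1$. Then $\Gamma_{i+1}=t-t_{i+1}$, while the later gates and $t-t_{n+1}$ are negative. So $D=D_i$, and
$$|\phi-\phi_i|=32\chi(t-t_{i+1})\,r_{i+1}\,(1-D)_+\le352 .$$
If $i\ge1$, $r_i\ge2$ and $\chi(t-t_{i+1})\ne0$, then $\Gamma_i\ge1$ and this expression is zero. ∎

Let $\operatorname{clip}(u)$ be the coordinatewise projection onto $[-1,1]$. It is $1$-Lipschitz and satisfies $\|\operatorname{clip}(u)\|\ge\min\{1,\|u\|\}$. Place the ridge on a concave background:
$$\Phi(u)=\phi(u)-\sum_j\int_0^{|u_j|}\min\{1,s\}\,ds,\qquad \nabla\Phi=\nabla\phi-\operatorname{clip}.$$

**Lemma 11.** *If $r_n(u)\ge2$, there is a unit vector $v$ with $\partial_v\Phi\ge1/28$ almost everywhere on the ball $\mathcal B$ of radius $1/100$ around $u$.*

*Proof.* Write $u'=(t',x')$ for a point of $\mathcal B$. Almost everywhere, the gradient of a finite maximum or minimum of Lipschitz functions equals the gradient of an entry attaining it. We call such an entry *active*. Almost everywhere, $\partial_v\phi=0$ on $\{D\ge1\}$, and
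$$\partial_v\phi=(1-D)\,\partial_v\Lambda-\Lambda\,\partial_vD\quad\text{on }\{D<1\}.\tag{4}$$
For $y,p\in\mathbb R^m$, write $y-x^k=(y-p)-(x'^k-p)+(x'^k-x^k)$. This shows that the derivative of $\|\cdot-p\|$ at $x'^k$ along $y-x^k$ is at most
$$\|y-p\|-\|x'^k-p\|+1/100.\tag{5}$$

*Case 1: $D(u)\ge3/2$.* Then $\phi=0$ on $\mathcal B$ and $\|u\|\ge1$. The unit vector along $-\operatorname{clip}(u)$ gives $\partial_v\Phi\ge0.99$.

*Case 2: $1/4\le D(u)<3/2$.* Then $1/5\le D\le2$ on $\mathcal B$. We find a vector $v$ such that, almost everywhere on $\mathcal B$,
$$\|v\|\le14,\qquad -\langle\operatorname{clip}(u'),v\rangle\ge1/2,\qquad \partial_vD\le-1/2000 .$$
By (3) and (4), such a vector has $\partial_v\phi\ge0$, so $v/\|v\|$ satisfies the claim.

If $t\le2$, take $v=-u$. Then $1\le\|u\|\le14$ and
$$\langle\operatorname{clip}(u'),u\rangle\ge\|\operatorname{clip}(u)\|^2-0.14\ge1/2 .$$
Only $-1-t'$ and the entries $\|x'^k\|-5$ can be active in $D$. The former then has derivative $t\le-1$. The latter have derivative at most $-5$, by (5) with $y=p=0$.

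If $t>2$, let $y^k=Y_i$ when some $i\in\{1,\dots,n\}$ has $i\equiv k\pmod 4$ and $t_i\le t<t_{i+4}$. Otherwise let $y^k=0$. Take $v=(-1,(y-x)/1000)$. Since $\|y-x\|\le22$ and $\|x'\|\le14$, we have $\|v\|\le2$ and
$$-\langle\operatorname{clip}(u'),v\rangle\ge1-14\cdot22/1000\ge1/2 .$$
It remains to check the entries that can be active.

- The entries $t'-t_i$, including $t'-t_{n+1}$, have derivative $-1$.
- An active entry $\|x'^k\|-5$ has $\|x'^k\|\ge5.2$. By (5) with $p=0$, its derivative is at most $-1/1000$.
- If $\Gamma_i$ is active, then $t_i+1/5\le t'\le t_{i+3}$, so $y^{i\bmod4}=Y_i$. Also $r_i(u')\ge1.2$. By (5) with $p=Y_i$, the second entry of $\Gamma_i$ has derivative at most $-1/1000+1/2000$.

*Case 3: $D(u)<1/4$.* Then $D\le0.27$ on $\mathcal B$. Since $t<t_{n+1}+1/4$ and $r_n(u)\ge2$, the second entry of $\Gamma_n(u)$ is at least $1$. Hence $t<t_n+1/4$, and $t'-t_{n+1}$ is negative on $\mathcal B$.

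Suppose first that some $i\in\{1,\dots,n\}$ has $|t-t_i|\le1/2$ and $r_i(u)\ge1/2$. Let $k=i\bmod4$, and let $v$ be the unit vector equal to $(Y_i-x^k)/r_i(u)$ in register $k$. By (5), $\partial_vr_i\le-1/2$ on $\mathcal B$, so $\partial_v\Lambda\ge16$. Consider the entries of $D$ that depend on register $k$:

- $\Gamma_i$ is nonincreasing along $v$;
- $\|x'^k\|-5$ is decreasing wherever it is nonnegative, by (5);
- the other gates on this register are negative, by (3).

Thus $\partial_vD\le0$. The background has derivative at least $-7$, so (4) gives $\partial_v\Phi\ge16/2-7=1$.

If there is no such $i$, let $v$ be the positive clock direction. A positive value of $\partial_vD$ would require $D(u')=\Gamma_i(u')=t'-t_i$ for some $i$. Then $|t-t_i|\le1/2$, so $r_i(u)<1/2$ and $\Gamma_i(u')<0$, which contradicts $D\ge0$. Hence $\partial_vD\le0$, and $\partial_v\Phi\ge48/2-1$. ∎

### B.2 Proof of Proposition 5

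We attach a ridge to every critical point of a periodic background. At each such point, a majority of the coordinates are at a maximum or a majority are at a minimum. The ridge is placed in those coordinates.

Let $U=10c_1n$. Define $b(s)=\int_{|s|}^{U/2}\min\{1,y\}\,dy$ for $|s|\le U/2$, and extend it by $b(s+U)=-b(s)$. Then $b$ is continuously differentiable, $|b|\le U/2$, $|b'|\le1$, and $b'$ is $1$-Lipschitz.

Write $z\in\mathbb R^d$ as $z=Uk+u$, with $k\in\mathbb Z^d$ and $u\in[-U/2,U/2)^d$. Since $d=8m+1$, at least $4m+1$ of the signs $(-1)^{k_j}$ share a value $\varsigma$. Let $I$ consist of the first $4m+1$ indices with that sign. Define
$$f_i(z)=\sum_{j=1}^db(z_j)+\varsigma\Big(\phi_i(u_I)-\tfrac12(\|u_{I^c}\|-1)_+\Big)_+,\qquad \mathcal U_i=\{z:r_i(u_I)<2\}.\tag{6}$$
The second term of $f_i$ vanishes unless $\|u\|_\infty\le3c_1n\le U/2-2$. So $f_i$ is continuous across cells, and property 2 follows from the bounds on $b$ and $\phi_i$.

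The map $z\mapsto u_I$ is deterministic, so property 1 is the volume ratio of balls of radii $2$ and $4$. Property 3 follows from Lemma 10, since (6) is $1$-Lipschitz in the value $\phi_i(u_I)$.

For property 4, fix $z\notin\mathcal U_n$ and the ball of radius $1/100$ around it. If $|u_j|\ge U/2-1$ for some $j$, the second term of (6) vanishes on the ball, and $b'(z_j)$ is constantly $1$ or $-1$ there. A signed coordinate vector then works. Otherwise the ball lies in one cell, and there are two cases.

- If $\|u_{I^c}\|\ge0.9$, the gradient of $\sum_{j\in I^c}b(z_j)$ at $z$ has norm at least $0.9$. Let $v$ be its direction. The second term of (6) is $\frac12$-Lipschitz in $u_{I^c}$, so $\partial_vf\ge0.9-0.01-0.5>1/28$.
- If $\|u_{I^c}\|<0.9$, then on the ball $f$ equals $\varsigma\Phi(u_I)$ plus a function of $u_{I^c}$. Take $\varsigma$ times the vector of Lemma 11. ∎

### B.3 Proof of Proposition 6

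The value $V$ of the state $(h_0,y)$ solves $V=\gamma\big(\gamma V+(1-\gamma)\mu(y)R_{\max}H\big)$. Hence $V=\gamma R_{\max}H\mu(y)/(1+\gamma)$.

Under $\pi_\theta$, the actions are $\theta+\xi_h/\kappa$, where the $\xi_h$ are independent with density proportional to $\exp(-\sqrt{1+\|\xi\|^2})$. This gives the stated formula for $J$, with
$$V_0=\frac{\gamma^{h_0+1}R_{\max}H}{1+\gamma},\qquad Z=\frac{\Sigma}{\kappa h_0\lambda},\qquad \Sigma=\sum_{h<h_0}\xi_h .$$
For $\gamma\ge1/2$, we have $\gamma^{h_0}\ge\gamma\cdot\gamma^H\ge1/8$ and $1/3\le\gamma/(1+\gamma)\le1/2$. This proves the bounds on $V_0$.

For the tail bound, use $r\le\sqrt{1+r^2}\le r+1$ in polar coordinates. For $1\le k\le d$,
$$\mathbb E\|\xi\|^{2k}\le e\,\frac{(d+2k-1)!}{(d-1)!}\le e(3d)^{2k}\le(5d)^{2k}.$$
The first coordinate of any rotation-invariant vector $\zeta$ satisfies
$$\mathbb E\zeta_1^{2k}=\frac{(2k-1)!!\ \mathbb E\|\zeta\|^{2k}}{d(d+2)\cdots(d+2k-2)}.\tag{7}$$
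So, up to order $2d$, the even moments of the first coordinate of $\xi$ are at most those of $\mathcal N(0,25d)$, and the odd moments vanish. Expanding the power of the sum gives $\mathbb E\Sigma_1^{2d}\le(2d-1)!!\,(25dh_0)^d$. Applying (7) to $\Sigma$ yields $\mathbb E\|\Sigma\|^{2d}\le(75d^2h_0)^d$. By Markov's inequality,
$$\mathbb P\big(\|\Sigma\|>18d\sqrt{h_0}\big)\le(75/324)^d\le4^{-d}.$$
The choice of $\lambda$ turns this into the bound on $Z$.

Only the exit from a state $(h_0,y)$ depends on $\mu$. The simulator decides with its own coin, of bias $1/H$, whether an exit occurs. If it does, one probe at $y$ selects $s_+$ or $s_-$. A trajectory exits at most once, and its path before the exit requires no probe. Hence all probe locations of a deployment are fixed before any of them is answered. ∎

### B.4 The hard family

Let $\ell$ be as in Theorem 7 or Theorem 8. Put $m=m_0+\lceil6\ell\rceil$ for a large numerical integer $m_0\ge100$, and $d=8m+1$. Then $d\asymp\ell$ and $2^{m/2}\ge e^{2\ell}$. Set
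$$\alpha=\frac{128\epsilon\lambda}{V_0},\qquad n=\Big\lfloor\frac{\Delta}{48c_0d\,\alpha V_0}\Big\rfloor,\qquad \mu=\alpha f .$$
If $c'$ is large enough, then $n\ge2$. Substituting $\lambda$ and using $\Delta\le R_{\max}H$ gives
$$n\asymp\frac{K_\star}{d^2},\qquad n\le K_\star\le\sqrt{N_\star},\qquad \frac d{\sqrt{N_\star}}\le\alpha=O\Big(\frac d{\sqrt{N_\star}}\Big).\tag{8}$$
By property 2 of Proposition 5, $|\alpha f_i|\le\Delta/(48V_0)\le1/2$ for all $i$. Thus $\mathcal M_\mu$ is well defined and $|J|\le\Delta/48$.

Let $F(z)=\mathbb Ef(z+Z)$. Since $f$ is Lipschitz and $Z$ has a density, $\partial_vF(z)=\mathbb E\,\partial_vf(z+Z)$. For $z\notin\mathcal U_n$ and $v$ as in property 4,
$$\partial_vF(z)\ge\tfrac1{28}-\big(\tfrac1{28}+c_0dn\big)4^{-d}\ge\tfrac1{32},$$
because $n\le2^m$ and $m_0$ is large. Since $J(\theta)=\alpha V_0F(\theta/\lambda)$, we conclude that
$$\theta/\lambda\notin\mathcal U_n\quad\Longrightarrow\quad\|\nabla J(\theta)\|\ge4\epsilon.\tag{9}$$

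### B.5 Proof of Theorem 7

Let $N=\lfloor10^{-8}nm/\alpha^2\rfloor$. By (8), for large $c'$ we have $N\ge2$ and $N\asymp K_\star N_\star/\ell^3$. Moreover $Nn\le N_\star^2\le2^{m/2}$.

*We claim that an adaptive procedure making $N$ probes probes $\mathcal U_n$ with probability at most $1/4$.*

Put $\sigma_0=1$. For $i\ge1$, let $\sigma_i$ be the index of the first probe in $\bigcup_{j\ge i}\mathcal U_j$, or $\infty$ if there is none. These indices are nondecreasing in $i$. Let $N_0=\lfloor2N/n\rfloor$ and
$$E_i=\{\sigma_{i+1}\le\min(N,\sigma_i+N_0)\},\qquad 0\le i<n .$$
If $\sigma_n\le N$, fewer than $n/2$ of the gaps $\sigma_{i+1}-\sigma_i$ exceed $N_0$. Hence
$$\mathbb P(\sigma_n\le N)\le\frac2n\sum_{i<n}\mathbb P(E_i).\tag{10}$$

Fix $i$. Let $\mathbb P_i$ be the experiment in which the keys have the same law but the answers have mean $\alpha f_i$. Under $\mathbb P_i$, the probes are independent of $Y_{i+1},\dots,Y_n$. Property 1 gives $\mathbb P_i(E_i)\le Nn2^{-m}\le2^{-m/2}$.

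Let $\sigma=\min\{\sigma_{i+1},\sigma_i+N_0,N\}$. Consider the record consisting of the keys, the procedure's seed and the answers to the probes $q<\sigma$. Whether $q<\sigma$ is determined by the keys, the seed and the answers before $q$. The record determines the location of probe $\sigma$, and therefore the event $E_i$.

We compare the laws of this record under $\mathbb P$ and $\mathbb P_i$, using property 3. For $q<\sigma_i$, the answer has the same conditional law in both experiments. There are at most $N_0$ indices with $\sigma_i\le q<\sigma$, and at these the means differ by at most $352\alpha$. For signs with means $p,p'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $(p-p')^2/(1-p'^2)\le2(p-p')^2$. By the chain rule, the divergence between the two laws of the record is at most
$$2(352\alpha)^2N_0\le m/100 .$$
By data processing, this divergence is at least $\mathbb P(E_i)\log(1/\mathbb P_i(E_i))-\log2$. Thus
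$$\mathbb P(E_i)\le\frac{m/100+\log2}{(m/2)\log2}\le\frac18,$$
and (10) proves the claim.

Choose $c$ so that the budget in the theorem is at most $N/4$. By Proposition 6, the simulated learner makes at most $N/4$ probes in expectation. With probability at least $3/4$, it therefore makes at most $N-1$.

Abort the simulation if it requests an $N$th probe. Otherwise append $\theta_{\rm OUT}/\lambda$ as a further probe. In either case pad the sequence to length $N$. By the claim and a union bound, $\theta_{\rm OUT}/\lambda\notin\mathcal U_n$ with probability at least $1/2$. The theorem follows from (9). ∎

### B.6 Proof of Theorem 8

By (8), we can choose $c$ so that $cK_\star/\ell^2\le n-1$. Simulate the learner by Proposition 6, and append $\theta_{\rm OUT}/\lambda$ as a final round. This gives at most $n$ rounds and at most $N+1$ probes.

Consider a modified experiment in which round $j$ is answered with mean $\alpha f_j$. In that experiment, the probes of round $j$ are independent of $Y_j,\dots,Y_n$. Let $E$ be the event that, for some $j$, a probe of round $j$ lies in $\bigcup_{i\ge j}\mathcal U_i$. By property 1,
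$$\mathbb P(E)\le(N+1)n2^{-m}\le e^{2\ell}2^{-m}\le1/2 .$$

Couple the true and modified experiments by using the same keys, the same seed and the same uniform variables to generate the answers. Outside $E$, property 3 gives $f=f_j$ at every probe of round $j$. By induction on $j$, the two experiments then coincide, and $\theta_{\rm OUT}/\lambda\notin\mathcal U_n$. This happens with probability at least $1/2$, so (9) gives $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\ge2\epsilon$. ∎
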